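# Estimation of an image with discontinuities: the price of an adaptive choice of convex window

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded function on the unit square is observed with Gaussian noise at $n$ uniform random points. An oracle estimates it at each point by averaging over the best convex window containing that point, which need not be centred there. We ask on how large a set the error of an estimator must exceed $K$ times the uniform accuracy of this oracle. We construct one estimator for which this set has expected area at most $C(\log n)^2\exp(-c\log^2K/\log n)$, with no assumption on the edges. A lower bound with the same order of the exponent holds when the oracle accuracy is $n^{-\beta}$, $0<\beta<1/2$, and $K$ is at most a small power of $n$. In this range, matching the oracle on a fixed proportion of the image between one half and one costs a factor $\exp\{(\log n)^{1/2+o(1)}\}$, whereas on the line the price is at most logarithmic. In dimension $d\ge4$ we prove a larger lower bound.

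*Key words and phrases.* Adaptive window choice, image denoising, Nikodym set, oracle inequality, price of adaptation.

## 1. Introduction

Near a discontinuity, a good smoothing window lies to one side of the point of estimation. Spokoiny (1998) built an adaptive method on this observation. It searches over all intervals containing the point. Outside small neighbourhoods of the jumps it performs, up to a logarithm, as well as the best of them, without prior knowledge of the jumps. That paper proposes carrying the approach over to images and to multidimensional regression. Here we study what can be achieved when intervals are replaced by arbitrary convex sets.

Consider the regression model

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,\tag{1.1}$$

on $S=[0,1]^2$. A *window* is a convex set $U\subset S$, not necessarily closed, of area $|U|>0$. Put $\Delta_U(f)=\sup_Uf-\inf_Uf$. For a parallelogram $G\subset S$ define

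$$r(f,G)=\sup_{x\in G}\ \inf_{U:\ x\in U\subset G}\ \max\{\Delta_U(f),\,(n|U|)^{-1/2}\},\qquad r(f)=r(f,S).\tag{1.2}$$

An oracle that knows the best windows and averages the observations in them has root mean squared error at most $2r(f,G)$ at every point of $G$. For example, let $f$ be Lipschitz on each of finitely many regions satisfying a uniform interior cone condition. Then $r(f)=O(n^{-1/4})$, as if there were no edges. In general (1.2) places no restriction on the number, length or smoothness of the edges.

Earlier work follows two lines. The first assumes regular edges; see Korostelev and Tsybakov (1993) and Donoho (1999). The closest paper is Polzehl and Spokoiny (2003), which extends the method of Spokoiny (1998) to piecewise constant images with smooth edges. Arias-Castro, Salmon and Willett (2012) compare several filters with an oracle that knows the regions of a cartoon image.

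The second line proves oracle inequalities for structured families of windows. Kernels centred at the point are treated by Lepski, Mammen and Spokoiny (1997), Kerkyacharian, Lepski and Picard (2001) and Goldenshluger and Lepski (2008). Chatterjee (2024) uses all intervals containing the point, and Chatterjee and Goswami (2022) use axis-parallel rectangles. In these results adaptation costs at most a power of $\log n$.

For convex windows the answer is different. Some exceptional set is unavoidable, because an edge cannot be located exactly. We therefore study the minimax exceptional area

$$\mathcal E_n(\varepsilon,K)=\inf_{\tilde f}\ \sup_{f:\ r(f)\le\varepsilon}\ \mathbf E_f\big|\{x\in S:\ |\tilde f(x)-f(x)|>K\varepsilon\}\big| .$$

Under the assumptions of Section 1.1, for $\varepsilon=n^{-\beta}$ with $0<\beta<1/2$, any $\eta>0$, large $n$ and $1\le K\le n^{c(\beta,\eta)}$, we prove

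$$\Big(\frac12-\eta\Big)\exp\Big(-C_\beta\frac{\log^2K}{\log n}\Big)\le\mathcal E_n(\varepsilon,K)\le C(\log n)^2\exp\Big(-c\frac{\log^2K}{\log n}\Big).\tag{1.3}$$

Thus, when $K$ is any power of $\log n$, every estimator fails on almost half of some image on which the oracle succeeds everywhere. On the other hand, a subpolynomial $K$ makes the exceptional area vanish.

The lower bound uses a two-coloured relative of the set of Nikodym (1927), built by a variant of the splitting of triangles in Perron (1928). The upper bound rests on an approximation theorem. Its proof uses the $L^2$ argument of Córdoba (1977), and it tracks positions and slopes together, as do Cohen, Pohoata and Zakharov (2025). For related one-coloured questions see Hagelstein and Parissis (2013) and Altaf (2026).

Section 2 describes the estimator and Section 3 states the results in the plane. Section 4 treats higher dimensions. The proofs are in Section 5.

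**1.1. *The model assumptions.*** The $X_i$ are independent and uniform on $S$. The $\xi_i$ are independent $\mathcal N(0,1)$ variables, independent of the design. The function $f$ is Borel with $|f|\le1$, and $n\ge3$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. Points of the plane are written $x=(t,y)$.

## 2. Estimation procedure

**2.1. *Preliminaries.*** We do not try to identify the window of each point. We compare piecewise constant functions, each defined on only a part of $S$, and judge each by its residuals on its own domain. A badly behaved part of the image then has no effect on the risk bound elsewhere.

**2.2. *The family of models.*** A *program* of size $D$ is a list of $D$ subsets of $S$. Each member is either the intersection of $S$ with a closed half-plane, or the union, intersection or difference of two earlier members.

A *model* of size $D$ is a program of size $D$ with two further features. Its half-planes have the form $\{pt+qy\le s\}$ with integers $|p|,|q|,|s|\le2n^4$. Some of its members carry a label from $n^{-1}\mathbb Z\cap[-1,1]$.

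The domain $A_\mu$ of a model $\mu$ is the union of its labelled members. For $x\in A_\mu$, let $\psi_\mu(x)$ be the label of the first labelled member containing $x$. Let $\mathcal M_D$ be the set of models of size $D$. We use all sizes $D\le n^2$ and give $\mu\in\mathcal M_D$ the weight $\pi_\mu=2^{-D}/\#\mathcal M_D$. Then

$$\sum_\mu\pi_\mu\le1,\qquad \log(1/\pi_\mu)\le CD\log n.\tag{2.1}$$

**2.3. *A data-driven choice of weights.*** Put $w_{1,\mu}=\pi_\mu$. For $i=1,\dots,n$ set

$$f_i(x)=\frac{\sum_{\mu:\,x\in A_\mu}w_{i,\mu}\psi_\mu(x)}{\sum_{\mu:\,x\in A_\mu}w_{i,\mu}}.$$

If $X_i\notin A_\mu$, let $w_{i+1,\mu}=w_{i,\mu}$. Otherwise let

$$w_{i+1,\mu}=w_{i,\mu}\exp\Big\{\tfrac1{40}\big[(Y_i-f_i(X_i))^2-(Y_i-\psi_\mu(X_i))^2\big]\Big\}.$$

The estimator is $\hat f=n^{-1}\sum_{i=1}^nf_i$.

This is the "specialists" scheme of Freund, Schapire, Singer and Warmuth (1997), averaged as in Juditsky, Rigollet and Tsybakov (2008). We take its use for local risk bounds from Chatterjee and Goswami (2022). The family of models is exponentially large, so $\hat f$ shows what is attainable and is not a practical algorithm.

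## 3. Main results

**3.1. *The upper bound.*** The first statement is of a known type.

PROPOSITION 3.1. *For every model $\mu$ of size $D\le n^2$,*

$$\mathbf E_f\int_{A_\mu}(\hat f-f)^2\le\int_{A_\mu}(\psi_\mu-f)^2+\frac{CD\log n}{n}.$$

The main work lies in the next result. It says that a function with a large homogeneous window at every point has a short description outside a small set.

PROPOSITION 3.2. *Let $1/(16n)\le a\le1$ and $\varepsilon\ge n^{-1/2}$. Suppose that every $x\in S$ lies in a window $U_x$ with $|U_x|\ge a$ and $\Delta_{U_x}(f)\le\varepsilon$. Then for every integer $1\le j\le\log n$ there are a program of size at most $C_0^ja^{-1}\log^3n$, members $A_k$ of this program and numbers $c_k\in[-1,1]$ such that*

$$|f-c_k|\le4\varepsilon\ \text{ on }A_k,\qquad \Big|S\setminus\bigcup_kA_k\Big|\le C(\log n)^2\exp(-cj^2/\log n).$$

*Here $C_0\ge e$ is an absolute constant.*

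THEOREM 3.1. *For every $f$, every parallelogram $G\subset S$ and every $K\ge1$,*

$$\mathbf E_f\big|\{x\in G:\ |\hat f(x)-f(x)|>K\,r(f,G)\}\big|\le C(\log n)^2\exp\Big(-c\frac{\log^2K}{\log n}\Big)\,|G|.$$

DISCUSSION 3.1. The estimator does not depend on $K$, $G$ or the oracle accuracy. It is spatially adaptive: on a parallelogram of any size and orientation it is compared with the oracle for that parallelogram, whatever $f$ does elsewhere. The case $G=S$ gives the upper bound in (1.3). The benchmark is the accuracy of local averaging, taken uniformly over $G$. We do not prove a comparison with the oracle's accuracy at each individual point, or with local polynomials of higher degree.

**3.2. *The lower bound.*** The order of the exponent in Theorem 3.1 cannot be improved.

THEOREM 3.2. *Let $\delta,\eta\in(0,1/2)$. There are $C=C(\delta)$ and $c=c(\delta,\eta)$ such that, for $n\ge n_0(\delta,\eta)$, $1\le K\le n^c$ and $n^{-1/2+\delta}\le\varepsilon\le1/(3K)$,*

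$$\mathcal E_n(\varepsilon,K)\ge\Big(\frac12-\eta\Big)\exp\Big(-C\frac{\log^2K}{\log n}\Big).$$

*The bound already holds over images with the two values $0$ and $3K\varepsilon$ in which every point lies in a window of area at least $1/(n\varepsilon^2)$ where $f$ is constant.*

Define the price of adaptation by $K_n(\alpha)=\inf\{K\ge1:\ \mathcal E_n(\varepsilon,K)\le\alpha\}$.

COROLLARY 3.1. *Let $\varepsilon=n^{-\beta}$ with fixed $\beta\in(0,1/2)$. The following hold for large $n$, with constants that may depend on $\beta$.*

(i) *If $n^{-c}\le\alpha\le1/\log n$, then*
$$\log K_n(\alpha)\asymp\sqrt{\log n\,\log(1/\alpha)}.$$

(ii) *For fixed $\alpha\in(0,1/2)$,*
$$c_\alpha\sqrt{\log n}\le\log K_n(\alpha)\le C\sqrt{\log n\,\log\log n}.$$

(iii) *For fixed $p\in(0,1]$, with $c,C$ independent of $p$,*
$$n^{cp}\varepsilon\le\inf_{\tilde f}\sup_{r(f)\le\varepsilon}\Big(\mathbf E_f\int_S|\tilde f-f|^p\Big)^{1/p}\le n^{Cp}\varepsilon .$$

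DISCUSSION 3.2. On the line, $r(f)<\varepsilon$ implies that $f$ is uniformly within $\varepsilon$ of a step function with $O(n\varepsilon^2)$ steps. The argument of Proposition 3.1 then gives mean integrated squared error $O(\varepsilon^2\log n)$. Theorem 3.2 shows that no procedure extends this logarithmic price to convex windows in the plane.

The choice $\varepsilon=1/(3K)$ gives a simple illustration. There is a family of black-and-white images in which every point lies in a monochrome convex set containing, on average, at least $\exp(c_\eta\sqrt{\log n})$ design points. Yet every rule assigns the wrong colour to an expected area of at least $1/2-\eta$ for some image in the family.

The images in Theorem 3.2 are constant on their windows. The lower bound therefore also holds if $\Delta_U(f)$ is replaced by the error of approximation by polynomials of any degree.

## 4. The case of higher dimension

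The model and the definition of $\mathcal E_n$ make sense on $[0,1]^d$, with volume in place of area. The proof of Theorem 3.2 applies in every dimension $d\ge2$ after multiplying all sets by $[0,1]^{d-2}$. For $d\ge4$ more is true.

THEOREM 4.1. *Let $d\ge4$, $q=\lfloor d/2\rfloor+1$ and $\delta,\eta\in(0,1/2)$. There is $c=c(d,\delta,\eta)$ such that, for large $n$, $\mathcal E_n(\varepsilon,K)\ge1/2-\eta$ whenever*

$$0\le\log K\le c\Big(\frac{\log n}{\log\log n}\Big)^{1-1/q},\qquad n^{-1/2+\delta}\le\varepsilon\le\frac1{3K}.$$

In particular, Theorem 3.1 is false for $d\ge4$. Our upper bound uses the vertical order of disjoint segments in the plane, and we have no matching upper bound for $d\ge3$.

## 5. Proofs

**5.1. *Proof of Proposition 3.1.*** Let $\tau=1/40$. Condition on the first $i-1$ observations and on $X_i=x$. For $x\in A_\mu$ put $b=f(x)-f_i(x)$ and $z=\psi_\mu(x)-f_i(x)$, so that $|b|,|z|\le2$. The conditional mean of $w_{i+1,\mu}/w_{i,\mu}$ is $e^u$, where

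$$u=2\tau bz-\tau(1-2\tau)z^2.$$

Since $|u|\le6\tau|z|\le1$,

$$e^u\le1+u+u^2\le1+2\tau bz-\tau(1-38\tau)z^2\le1+2\tau bz .$$

The $w_{i,\mu}$-weighted sum of $z$ over the models with $x\in A_\mu$ is zero. Hence $\sum_\mu w_{i,\mu}$ is a supermartingale, and $\mathbf E_fw_{n+1,\mu}\le1$. Jensen's inequality gives

$$0\ge\mathbf E_f\log w_{n+1,\mu}=\log\pi_\mu+\tau\sum_{i=1}^n\mathbf E_f\int_{A_\mu}\big[(f_i-f)^2-(\psi_\mu-f)^2\big].$$

The assertion follows from (2.1) and the convexity of the square. □

**5.2. *Separation of two families of needles.*** Fix $a\in[1/(16n),1]$ and a power of two $\ell\in[a/8,1/2]$. Put $\omega=a/(64\ell^2)$.

Let $R,B\subset S$ be sets of red and blue points, called *tips*. Each tip is an endpoint of a closed segment in $S$, its *needle*, whose projection on the $t$-axis has length $\ell$. All needles of one colour point to the same side, left or right. We assume:

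(N) At horizontal distance $u\in[0,\ell]$ from its tip, each blue needle is at vertical distance more than $\omega u$ from every red needle that meets the same vertical line.

In particular, needles of different colours are disjoint.

PROPOSITION 5.1. *For every integer $1\le j\le\log n$ there is a program of size at most $C^j/a$ with members $A$ and $V$ such that*

$$R\setminus V\subset A,\qquad(B\setminus V)\cap A=\varnothing,\qquad|V|\le4\exp(-cj^2/\log n).$$

We need three definitions.

A *box* of length $h\le\ell$, aperture $W$ and axis $\lambda$, an affine function, is a parallelogram

$$P=\{t_1\le t\le t_1+h,\ |y-\lambda(t)|\le hW/2\}.$$

Its area is $h^2W$.

A *cell* consists of a box $P$ with $W\ge\omega$, a closed convex set $Q\subset P\cap S$, and a set of tips in $Q$, which the cell *owns*. We require that for one colour, called *leading*, the needles of all owned tips have slopes within $W/4$ of the slope of the axis. A cell is *full* if $Q=P$.

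A finite family of cells with sets $Q_i\subset Q$ *refines* a cell if they own only tips owned by that cell and the following holds. For one colour, called *distributed*, each owned tip is owned by at least one new cell. For the other colour, the $i$th new cell owns all the owned tips lying in $Q_i$. The sets $Q_i$ may overlap and need not cover $Q$.

LEMMA 5.1. *There are $c_1,\kappa_0\in(0,1)$ with the following property. For $0<\kappa\le\kappa_0$, every full cell has a refinement whose boxes have the same length as its own and satisfy*

$$\sum_iW_i\le200\,W,\qquad\sum_i|Q_i|W_i^\kappa\le e^{-c_1\sqrt\kappa}\,|Q|W^\kappa.\tag{5.1}$$

*The sets $Q_i$ can be obtained from $Q$ in a number of program steps at most $C$ times the number of new cells.*

PROOF. Apply an affine map that preserves vertical lines and takes $P$ to $[0,1]^2$, chosen so that the leading needles point left. Then $W=1$, the leading slopes are at most $1/4$ in absolute value, and all needles have horizontal extent at least $1$. The number $\omega$ becomes $w\le1$, its ratio to the original aperture. We consider owned tips only. Unless stated otherwise, a new cell has the box $P$, keeps the leading colour and owns all tips lying in its set.

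*Groups of lines.* Let $J_k=[(k-1)/4,k/4]$ for $k=1,\dots,4$, and $Z=J_4\times[1/4,3/4]$. We identify a needle with its affine function.

Let $\mathcal L$ be the set of leading needles with tips in $Z$. They extend over $[0,3/4]$, and their lines stay in the square over $[0,1]$. Let $\mathcal O$ be the set of needles of the other colour with tips in $J_2\times[0,1]$. Put $J=J_1$ if these point left and $J=J_3$ otherwise. Let $t_0$ be the midpoint of $J$.

For $\lambda\in\mathcal L$ and $o\in\mathcal O$, the difference $o-\lambda$ has constant sign on the smallest interval containing $J$ and the abscissa of the tip of $o$. Both tips are at horizontal distance at least $1/8$ from $t_0$, so (N) gives

$$|o(t_0)-\lambda(t_0)|>w/8.\tag{5.2}$$

Put two lines of $\mathcal L$ in the same group if no line of $\mathcal O$ passes between them at $t_0$. By (5.2) there are $m\le1+4/w$ groups $\Gamma_1,\dots,\Gamma_m$, numbered upwards. Choose $o_i\in\mathcal O$ between $\Gamma_i$ and $\Gamma_{i+1}$, and set $o_0\equiv-1$, $o_m\equiv2$. Over $J$, the group $\Gamma_i$ lies strictly between $o_{i-1}$ and $o_i$.

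Let $\|\cdot\|$ be the maximum norm on $[0,1]$, and put

$$z_i=o_i(t_0)-o_{i-1}(t_0),\qquad g_i=\sup_{\lambda,\lambda'\in\Gamma_i}\|\lambda-\lambda'\|.$$

An affine function $v$ that is nonnegative on $J$ satisfies

$$\|v\|\le8v(t_0).\tag{5.3}$$

Hence $g_i\le16z_i$. Also $z_i\ge w/4$ and $\sum z_i\le3$. Put $\rho=\exp(-\kappa^{-1/2})$. Since $g_i\le16z_i$, at least one of the following cases occurs.

*Case 1: $\sum g_i\le1/8$.* This includes $m=0$. Choose $\lambda_i\in\Gamma_i$ and let

$$Q_i=Z\cap\{|y-\lambda_i(t)|\le g_i\}.$$

Of the leading tips, this cell owns those in $Z$ whose needles belong to $\Gamma_i$. Give it the axis $\lambda_i$ and the aperture $8g_i+w$. Add three rectangles covering the rest of the square outside $Z$. This is a refinement in which the leading colour is distributed. The apertures sum to at most $9$, and the areas to at most $7/8+1/16=15/16$.

*Case 2: $\sum_{i:\,z_i\le\rho}z_i\ge1/256$.* Let $J'$ be the right half of $J$. For $2\le i\le m-1$ let

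$$Q_i=\{t\in J',\ o_{i-1}(t)\le y\le o_i(t)\}.$$

A leading needle with tip in $Q_i$ cannot cross $o_{i-1}$ or $o_i$. It therefore stays between them over the left half of $J$, where their distance is at most $2z_i$. Its slope differs from that of $o_{i-1}$ by at most $16z_i$. So we may give $Q_i$ the axis $o_{i-1}$ and the aperture $64z_i$.

The rest of the square consists of two rectangles and two trapezoids, which we add as cells. The apertures sum to at most $196$, and the areas sum to $1$. Moreover $|Q_i|\ge z_i/16$ and $z_1,z_m\ge1>\rho$. Hence the cells of aperture at most $64\rho$ have total area at least $2^{-12}$.

*Case 3: $\sum_{i:\,z_i>\rho}g_i\ge1/16$.* Let $I=\{i:\ z_i>\rho,\ g_i>0\}$, so that $\#I\le3/\rho$. For $i\in I$ choose $\lambda_i,\lambda_i'\in\Gamma_i$ with $d_i=\|\lambda_i-\lambda_i'\|\ge g_i/2$. Then $d_*=\sum_Id_i\ge1/32$. Let $T_i$ be the region over $J_2$ strictly between these two lines. By equivalence of norms on affine functions, $cd_i\le|T_i|\le d_i$.

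We bound the area of $\bigcup T_i$ from below. For $i\le k$ in $I$ put $s_{ik}=\sum_{l\in I,\ i\le l\le k}d_l$. For $i<k$, evaluation at $t_0$ gives

$$\|\lambda_k-\lambda_i\|\ge\sum_{i<l<k}z_l\ge(s_{ik}-d_i-d_k)/16.$$

The sets $T_i$ and $T_k$ can meet only where $|\lambda_k-\lambda_i|\le d_i+d_k$. For affine $v$, the set $\{t\in[0,1]:|v(t)|\le u\}$ has length at most $4u/\|v\|$. Therefore

$$|T_i\cap T_k|\le\min(d_i,d_k)\min\Big\{1,\frac{4(d_i+d_k)}{\|\lambda_k-\lambda_i\|}\Big\}\le\frac{Cd_id_k}{s_{ik}}.$$

The final bound also holds for $i=k$. Since $\sum_{k\ge i}d_k/s_{ik}\le1+\log(d_*/d_i)$, Jensen's inequality gives

$$\int\Big(\sum_I\mathbf 1_{T_i}\Big)^2\le C\sum_Id_i\Big(1+\log\frac{d_*}{d_i}\Big)\le Cd_*(1+\log\#I).$$

By the Cauchy–Schwarz inequality,

$$\Big|\bigcup_IT_i\Big|\ge\frac{cd_*}{1+\log(3/\rho)}\ge c\sqrt\kappa.\tag{5.4}$$

Write $I=\{i_1<\dots<i_q\}$. For $0\le p\le q$, let $Q_p$ consist of the points of $J_2\times[0,1]$ that are on or above $\lambda_i,\lambda_i'$ for $i\in\{i_1,\dots,i_p\}$, and on or below $\lambda_i,\lambda_i'$ for all other $i\in I$. These sets are convex, have disjoint interiors and miss every $T_i$.

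Assign the tip of $o\in\mathcal O$ to $Q_p$ if exactly $p$ of the groups $\Gamma_i$, $i\in I$, lie below $o$ at $t_0$. By constancy of sign, the tip does lie in $Q_p$.

For $1\le p\le q-1$ put $e_p=\lambda_{i_{p+1}}(t_0)-\lambda_{i_p}(t_0)\ge w/4$. By (5.3), both the set $Q_p$ and, over $[0,1]$, the lines assigned to it lie within $8e_p$ of $\lambda_{i_p}$. Give this cell the axis $\lambda_{i_p}$ and the aperture $64e_p$, and *make the colour of $\mathcal O$ its leading colour*. The cells $Q_0$ and $Q_q$ keep the box $P$, as do the two rectangles on either side of $J_2\times[0,1]$.

This is a refinement in which the colour of $\mathcal O$ is distributed. Since $\sum e_p\le1$, the apertures sum to at most $68$. By (5.4), the areas sum to at most $1-c\sqrt\kappa$.

*Conclusion.* In all cases the new apertures lie in $[w,200]$. In Case 2 we have $1-\rho^\kappa=1-e^{-\sqrt\kappa}\ge\sqrt\kappa/2$. So in all cases

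$$\sum_i|Q_i|W_i^\kappa\le200^\kappa(1-c\sqrt\kappa),$$

which gives (5.1) for small $\kappa_0$. The count of program steps is clear in Cases 1 and 2. In Case 3, form the successive intersections of the upper half-planes starting from $i_1$, and of the lower half-planes starting from $i_q$. □

PROOF OF PROPOSITION 5.1. Generation $0$ consists of the $1/\ell$ vertical strips of $S$ of width $\ell$. Each owns all its tips and has a horizontal box of height $4$. Then $W=4/\ell\ge\omega$, and all slopes are at most $1/\ell=W/4$ in absolute value.

To pass to the next generation, cut each box $P$ into an $M\times M$ grid of boxes $P'$. They have the same aperture and slope as $P$. The nonempty sets $Q\cap P'$, each owning the tips of the cell that lie in it, refine the cell. Refine further, by Lemma 5.1, those that are full.

The boxes of the cells that are not full meet $\partial Q$. This boundary consists of four monotone arcs, so there are at most $CM$ such boxes. Fix the absolute constant $M$ so that their total area is at most $|P|/4$.

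Let $\gamma=c_1\sqrt\kappa/(2\log800)$, and give each cell the potential

$$\Phi=(|Q|W^\kappa)^{1-\gamma}|P|^\gamma.$$

By Hölder's inequality and (5.1), the cells obtained from a full box $P'$ have total potential at most

$$\big(e^{-c_1\sqrt\kappa}|P'|W^\kappa\big)^{1-\gamma}(200|P'|)^\gamma\le(|P'|W^\kappa)^{1-\gamma}(|P'|/4)^\gamma.$$

Now apply Hölder's inequality to all the boxes $P'$, full or not. The first factors sum to $|Q|W^\kappa$, and the second to at most $|P|/4+|P|/4$. Hence the successors of a cell have total potential at most $2^{-\gamma}\Phi$.

Generation $0$ has total potential $4^\gamma(4/\ell)^{\kappa(1-\gamma)}$, and every cell satisfies $\Phi\ge|Q|\omega^{\kappa(1-\gamma)}$. Let $V$ be the union of the sets $Q$ of generation $j$. Then

$$|V|\le4\cdot2^{-\gamma j}\Big(\frac4{\ell\omega}\Big)^\kappa\le4\cdot2^{-\gamma j}(4096\,n)^\kappa.$$

Taking $\sqrt\kappa=c_2j/\log n$ with a small absolute constant $c_2$ gives the bound on $|V|$.

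The apertures in generation $0$ sum to $4/\ell^2$. This sum grows by a factor of at most $200M^2$ per generation, and each aperture is at least $\omega$. So at most $C^j/a$ cells occur altogether.

It remains to construct $A$. Working backwards, we attach to each cell a set that contains its red tips outside $V$ and misses its blue tips outside $V$. In generation $j$ the empty set will do. Suppose that the cells $Q_i$ refining $Q$ have such sets $A_i$. Take $\bigcup_i(Q_i\cap A_i)$ if red is distributed, and $Q\setminus\bigcup_i(Q_i\setminus A_i)$ if blue is distributed. By the definition of a refinement, this set has the required property. Finally, combine the cells of generation $0$ by the first formula. The number of steps is at most a constant times the number of cells. □

**5.3. *Proof of Proposition 3.2.*** We first attach a needle to each $x\in S$. The part of $U_x$ on one side of the vertical line through $x$ has area at least $a/2$. Let $L\ge a/2$ be its horizontal extent. The length of a vertical chord is a concave function of its position. Hence $U_x$ contains a closed vertical segment of length $a/(4L)$ at horizontal distance $L/2$ from $x$.

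Let $\ell(x)$ be the power of two in $(L/4,L/2]$. The needle of $x$ points at the midpoint of this segment and has horizontal extent $\ell(x)$. By convexity, at horizontal distance $u\le\ell(x)$ from $x$, the window $U_x$ contains all points within vertical distance $au/(64\ell(x)^2)$ of the needle.

The *level* of $x$ is $v(x)=\lfloor f(x)/\varepsilon\rfloor$. Its *type* consists of $v(x)$, $\ell(x)$ and the side to which its needle points. If $|v(x)-v(x')|\ge3$, then $|f(x)-f(x')|>2\varepsilon$, so $U_x\cap U_{x'}=\varnothing$. Therefore at most $3/a$ levels occur, and at most $Ca^{-1}\log n$ types.

For an integer $s\ge1$ put $b_s(v)=\lfloor v/2^s\rfloor\bmod8$. Call two residues *distant* if their difference is not $0$ or $\pm1$ modulo $8$. If $b_s(v)$ and $b_s(v')$ are distant, then $|v-v'|\ge3$. Conversely, if $|v-v'|\ge4$, they are distant for the $s$ with $2^{s+1}\le|v-v'|<2^{s+2}$. For levels that occur, this $s$ is at most $C\log n$.

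A *task* consists of such an $s$, two distant residues $p,p'$, a power of two $\ell\in[a/8,1/2]$, and two sides. For this task:

- a type is blue if $b_s(v)=p$, its length is $\ell$ and it points to the first side;
- a type is red if $b_s(v)=p'$, its length is at least $\ell$ and it points to the second side.

Shorten the red needles to horizontal extent $\ell$. Red and blue windows are disjoint, so (N) holds. Proposition 5.1 gives sets $A_\theta,V_\theta$ for each of the at most $C\log^2n$ tasks $\theta$. Put $V=\bigcup_\theta V_\theta$.

For each type $k$ that occurs, let $A_k$ be the set of $x\in S\setminus V$ such that $x\in A_\theta$ whenever $k$ is red for $\theta$, and $x\notin A_\theta$ whenever $k$ is blue for $\theta$. Each $x\in S\setminus V$ lies in the set of its own type.

If the levels of two types differ by at least $4$, some task makes one of them blue and the other red, so their sets are disjoint. Let $c_k$ be the value of $f$ at any point of type $k$. Then $|f-c_k|\le4\varepsilon$ on $A_k$. Each $A_k$ needs at most $C\log^2n$ further program steps, which gives the stated size. □

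**5.4. *Proof of Theorem 3.1.*** Write $r=r(f,G)$. Since $|\hat f-f|\le2$, we may assume $Kr<2$. As $r\ge(n|G|)^{-1/2}$, this gives $K\le2\sqrt n$ and $|G|\ge1/(4n)$. We may also assume that $n$ is large and $K\ge\log^8n$, since otherwise the bound exceeds $|G|$ for a suitable $C$.

Put $\varepsilon=2r$, $a=1/(n\varepsilon^2|G|)$ and $j=\lfloor\log K/\log C_0\rfloor$. Map $G$ affinely onto $S$, apply Proposition 3.2 and map back. This gives a program of size

$$D\le CKn\varepsilon^2|G|\log^3n\le n^2.$$

Write each half-plane with a unit normal and an offset in $[-2,2]$. Multiply the coefficients by $n^4$ and round them to integers. This changes the half-plane on a subset of $S$ of area at most $5n^{-4}$. So all members of the program are unchanged outside one set of area at most $5n^{-2}$. Rounding the $c_k$ as well, we obtain a model $\mu$ with

$$\int_{A_\mu}(\psi_\mu-f)^2\le C\varepsilon^2|G|,\qquad|G\setminus A_\mu|\le C\big[(\log n)^2e^{-cj^2/\log n}+K^{-2}\big]|G|.$$

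By Proposition 3.1 and Markov's inequality,

$$\mathbf E_f\big|\{x\in A_\mu:|\hat f-f|>Kr\}\big|\le CK^{-1}(\log n)^4|G|\le CK^{-1/2}|G|.$$

Finally, $K^{-1/2}\le\exp(-c\log^2K/\log n)$, because $K\le2\sqrt n$. □

**5.5. *Proof of Theorem 3.2.*** It suffices to prove the bound with $1/2-C\eta$ in place of $1/2-\eta$, for $\eta\le1/10$. Put

$$a=\frac1{n\varepsilon^2},\qquad N=\Big\lfloor\frac{\log(1/a)}{10}\Big\rfloor,\qquad\varphi=\frac{2\log K+2\log N}{N}.$$

For large $n$ we have $N\ge(\delta/6)\log n$ and $\varphi\ge1/N$. By the choice of $c$ and $n_0$, we may assume that $\varphi\le1/10$ and $2\varphi\log(1/\varphi)\le\eta$.

*Step 1: splitting a trapezoid.* A *$\varphi$-trapezoid* has two vertical bases, one $\varphi$ times as long as the other. A *line of* a trapezoid is a line meeting both bases.

By an affine map preserving vertical lines, we may take the bases to be $\{0\}\times[-\varphi,\varphi]$ and $\{1\}\times[-1,1]$. For $|y|\le1$, the line through $(\varphi,y')$ and $(1,y)$ is a line of this trapezoid if and only if

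$$|y'-\varphi y|\le\varphi(1-\varphi).\tag{5.5}$$

Remove the part $t\le\varphi$, which we call the *cap*. Put $s=1-\varphi^2(1-\varphi)$. The trapezoid has six children, with bases on $t=\varphi$ and $t=1$:

- Four *main* children have left base $\varphi I$ and right base $I$, where $I$ runs over the four quarters of $[-s,s]$.
- One *marginal* child has left base $[\varphi s,\ \varphi s+\varphi(1-\varphi)]$ and right base $[s,1]$. The other is its mirror image in $y=0$.

All six are $\varphi$-trapezoids, and the marginal ones have their short base on the right. Their interiors are disjoint. For a main child, $|y'-\varphi y|\le\varphi/2$. For the upper marginal child, $-\varphi(1-s)\le y'-\varphi y\le\varphi(1-\varphi)$. By (5.5), *every line of a child is a line of its parent*.

The parent has area $1+\varphi$. It is the union of its children, the cap and two triangles. The cap has area between $\varphi^2$ and $3\varphi^2$, and each triangle has area $\varphi^3(1-\varphi)^2/2$. Thus the children retain a fraction at least $1-4\varphi^2$ of the area, and the marginal children a fraction at most $\varphi$. The long base of a main child is at least $1/5$ of that of the parent. For a marginal child the ratio is at least $\varphi/5$.

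*Step 2: iteration.* Cut $[\eta,1-\eta]^2$ into $\lceil1/\eta\rceil$ equal horizontal rows. Cut each row by a slanted segment into two $\varphi$-trapezoids. Their lines stay in $S$ for $0\le t\le1$. The rest of $S$ consists of a left strip $[0,\eta]\times[0,1]$, a right strip and two other rectangles.

Apply Step 1 for $N$ generations. Abandon a trapezoid as soon as its ancestry contains more than $N/\log(1/\varphi)$ marginal steps.

Without abandonment, the number of marginal steps leading to a uniform random point of generation $N$ would be binomial with mean at most $2\varphi N$. By Markov's inequality, abandonment removes a fraction at most $\eta$ of that generation. The survivors have total area at least

$$(1-5\eta)(1-4\varphi^2)^N\ge(1-5\eta)\exp\Big(-\frac{64\log^2K+64\log^2N}{N}\Big).\tag{5.6}$$

Every trapezoid produced has long base at least $c\eta\varphi e^{-3N}$ and horizontal length at least $e^{-N}/2$. So every cap, triangle and abandoned trapezoid has area at least $c\eta\varphi^4e^{-4N}$, which exceeds $a$ for large $n$. Call these sets and the four outer rectangles the *fixed pieces*.

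For large $n$, the long base of every survivor exceeds $b=a/(\eta\varphi)$. Divide its two bases into the same number of equal parts, so as to obtain $\varphi$-trapezoids with long base in $[b,2b]$. Call these *tiles*. Each tile $T$ satisfies

$$|T|\le2be^{-\varphi N}\le\frac{2a}{\eta K^2N}.\tag{5.7}$$

*Step 3: the images.* Put $\vartheta=3K\varepsilon\le1$. Give the value $\vartheta$ to the right strip and to every cap cut from the right end of a trapezoid. Give the value $0$ to all other fixed pieces. Give each tile $T$ an arbitrary value $\sigma_T\in\{0,\vartheta\}$.

A line of a tile is a line of all its ancestors, so it stays in each ancestor over that ancestor's $t$-range. The $t$-range of a parent is that of its child together with that of its cap. Hence, to the left of the tile, the line runs within left caps and the left strip. To the right, it runs within right caps and the right strip.

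Join the short base of a tile by parallel lines to an interval of the same length in its long base. Finitely many such bands cover the tile. Extend each band to the left side of $S$ if $\sigma_T=0$, and to the right side otherwise. This gives a parallelogram of area at least $\varphi b\eta=a$, contained in a union of closed pieces of value $\sigma_T$.

Consider the interiors of these parallelograms and of the fixed pieces. They form a finite list of open convex sets of area at least $a$, whose closures cover $S$. Two with different values are disjoint, since their intersection is open and has area zero.

Define $f_\sigma$ on each of these sets by its value. At any remaining point $x$, use the value of the first set $O$ whose closure contains $x$. Then $O\cup\{x\}$ is convex. Thus every point has a window of area at least $a$ on which $f_\sigma$ is constant, and $r(f_\sigma)\le\varepsilon$.

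*Step 4: testing.* We use Assouad's argument; see Tsybakov (2009). Suppose that $\sigma$ and $\sigma'$ differ only at $T$. By (5.7), the Kullback–Leibler divergence between the two laws of the sample is

$$n\vartheta^2|T|/2\le9/(\eta N).$$

By Pinsker's inequality, their total variation distance is at most $\eta$ for large $n$. No number is within $K\varepsilon$ of both $0$ and $\vartheta$. Hence, for any estimator and almost every $x\in T$, the two probabilities of an error larger than $K\varepsilon$ at $x$ sum to at least $1-\eta$.

Integrate over $T$, sum over the tiles and average over $\sigma$. This shows that $\mathcal E_n(\varepsilon,K)$ is at least $(1-\eta)/2$ times (5.6). Since $\log^2N/N\to0$ and $N\ge(\delta/6)\log n$, the theorem follows. □

**5.6. *Proof of Corollary 3.1.*** Theorems 3.1 and 3.2 give (1.3). Parts (i) and (ii) follow by solving for $K$.

For (iii), Theorem 3.1 gives

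$$\mathbf E_f\int|\hat f-f|^p\le\varepsilon^p\Big(1+C\log^2n\int_0^\infty e^{pu-cu^2/\log n}\,du\Big)\le\varepsilon^pn^{Cp^2}$$

for large $n$. Conversely, the minimax value of $\mathbf E_f\int|\tilde f-f|^p$ is at least $(K\varepsilon)^p\mathcal E_n(\varepsilon,K)$. Taking $K=n^{c'p}$ with $c'=c'(\beta)$ small makes this at least $\varepsilon^pn^{cp^2}$. □

**5.7. *Proof of Theorem 4.1.*** Constants may depend on $d$. Let $a=1/(n\varepsilon^2)$, $N=\lfloor c_3\log n/\log\log n\rfloor$ and $\varphi=c_4N^{-1/q}$, where $c_3,c_4$ are chosen below.

We first shorten a $\varphi$-trapezoid at either end. Normalize it to $\{0\le t\le1,\ |y|\le p(t)\}$, with $p(t)=\varphi+(1-\varphi)t$. Restrict $t$ to $[\varphi,1]$ or to $[0,1-\varphi]$. Let $M=\lceil\varphi^{-d-1}\rceil$, and cut the result into the slices

$$k/M\le y/p(t)\le(k+1)/M,\qquad-M\le k<M.$$

A line of the $k$th slice stays within $2/M$ of $kp(t)/M$ on $[0,1]$. It is therefore a line of the original trapezoid if $M-|k|\ge2/\varphi$. Call the other slices *extreme*. They occupy a fraction at most $C\varphi^d$ of each vertical section.

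The ratio of the bases of a slice lies in $[\varphi+\varphi^2/2,\ 2\varphi]$. So one segment cuts the slice into two oppositely oriented $\varphi$-trapezoids, whose long bases are at least $\varphi^2/2$ times that of the slice.

A *block* is a set $\{(t,y_1,\dots,y_{d-1}):(t,y_i)\in T_i\text{ for all }i\}$, where the $T_i$ are $\varphi$-trapezoids with a common $t$-range. It is convex, and its volume is comparable to its $t$-length times the product of the long bases. A line of a block is one that projects to a line of each $T_i$.

At one end of a block, at least $\lfloor d/2\rfloor$ of the $T_i$ have their short base. Remove the fraction $\varphi$ of the $t$-range at that end. This cap has relative volume at most $C\varphi^q$. Slice each factor as above, and keep as fixed pieces the products that involve an extreme slice. Cut the other products into blocks, the children.

The children retain a fraction at least $1-C\varphi^q$ of the volume, and their lines are lines of the parent. Every new piece has volume at least $\varphi^C$ times that of the parent.

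Start from products of the initial trapezoids of Section 5.5 and iterate $N$ times. If $c_4$ is small, the last generation has volume at least $1-C\eta$. All pieces have volume at least $c(\eta)\varphi^{CN}$, which exceeds $\sqrt a$ if $c_3$ is small and $n$ is large.

Subdivide the first factor of each final block to obtain tiles in which the product of the short bases lies in $[a/\eta,2a/\eta]$. Then

$$|T|\le2a\eta^{-1}\varphi^{1-d}e^{-\varphi N}.$$

Steps 3 and 4 of Section 5.5 now apply, with products of bands as windows. The divergence between neighbouring hypotheses is at most $9K^2\eta^{-1}\varphi^{1-d}e^{-\varphi N}$. It tends to zero when $\log K\le\varphi N/4=c_4N^{1-1/q}/4$. Hence $\mathcal E_n(\varepsilon,K)\ge1/2-C\eta$, and it remains to rename $\eta$. □
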